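# Simulation Optimization under Mixed Smoothness in Square-Root Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under dominating mixed smoothness, a response surface can be learned from a number of simulation runs whose exponent does not depend on the dimension $d$. Choosing a decision then requires the global maximum of a surrogate, and the cost of that step has been left open. For mixed smoothness $m\in\{1,2\}$ and any $\delta>0$, we give an algorithm that finds an $\varepsilon$-optimal solution with $O(\varepsilon^{-\lceil d/2\rceil/m-\delta})$ operations beyond sampling. For even $d$ this is essentially the square root of the cost of exhaustive search. The algorithm rests on a covering theorem for the near-optimal slices of a function. It also performs a Bellman update with an arbitrary smooth reward, to second-order accuracy, in almost linear time. Conversely, an exponent below $d/(2m)$ would detect $d$-cliques faster than enumeration, and no linear programming formulation attains such an exponent.

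## 1. Introduction

Surrogate-based methods for simulation optimization (SO) fit a model to simulation output and then optimize the model. They incur two costs, the number of simulation runs and the computation needed to turn those runs into a decision. Both can grow exponentially with the number of decision variables.

Ding, Tuo, and Zhang (2021) set out to control both costs by means of tensor structure. They assume that the response surface has dominating mixed smoothness of order one or two. They then show that sparse grids and Brownian field kernels give convergence rates in which the dimension affects only logarithmic factors. Their surrogate can also be fitted quickly.

The last line of their algorithm, however, asks for a global maximizer of the surrogate, and their guarantees depend on it. The surrogate is nonconvex and is multilinear on the cells of a full grid. Enumerating that grid restores the exponential cost that the sparse design avoided. This paper asks how much computation mixed smoothness can save.

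### 1.1. Main Contributions

Our main result is that mixed smoothness halves the exponent. After small coefficients are discarded, exhaustive search finds an $\varepsilon$-optimal point in about $\varepsilon^{-d/m}$ operations. We need about
$$\varepsilon^{-\lceil d/2\rceil/m},$$
and the sample size keeps a dimension-free exponent (Theorem 3). We assume no concavity, growth condition, or low effective dimension.

The analysis depends on a geometric fact (Theorem 1). Split the variables into two blocks and restrict the function to a pair of matched cells. Among the slices that come close to the optimum, only polylogarithmically many per pair of cells, on average, differ by more than a constant factor.

The algorithm solves a more general problem. On a grid of $n$ points, it computes $\max_u\{\alpha(u)+f(u,v)\}$ for every grid point $v$ in time $n^{1+\delta}$, with error at most the square of the mesh size (Corollary 1). Here $\alpha$ is an arbitrary bounded function and $f$ is any smooth function. This operation is the Bellman update of deterministic dynamic programming and the $c$-transform of optimal transport. The running time is optimal up to $n^\delta$.

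Finally, we give two lower bounds with exponent $d/(2m)$ (Theorem 4). One is a reduction from clique detection. The other is unconditional and concerns linear programming formulations.

### 1.2. Related Work

Sparse grids were used for global optimization by Novak and Ritter (1996) and Valentin (2019). Tang et al. (2026) optimize Gaussian process surrogates by branch and bound. We know of no worst-case exponent below that of exhaustive search for these methods. The semidefinite method of Rudi et al. (2020) requires smoothness of order above $d/2$. Salgia et al. (2021) report a dimension-free time exponent for a domain-shrinking method. By Theorem 4(i), such a guarantee cannot hold uniformly over our classes unless cliques of every fixed size can be found with a common polynomial exponent.

The closest algorithms come from computational geometry. The methods of Overmars and Yap (1991) and Chan (2013) maximize a weighted sum of $n$ box indicators in about $n^{d/2}$ time. Applied to a piecewise constant approximation, they give time about $\varepsilon^{-d/2}$. This already yields our exponent for $m=1$, and a slightly better one for odd $d$. For $m=2$ it is no better than exhaustive search, so $m=2$ is the substantive case here.

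Our pairing of cells follows the butterfly algorithm for oscillatory sums (Michielssen and Boag 1996, Candès et al. 2009). Low rank makes a block easy to sum, but does not make it easy to maximize. The near-linear algorithms we know for the Bellman update require special structure, such as total monotonicity (Aggarwal et al. 1987) or a bilinear reward (Lucet 1997).

Theorem 1 is related to Dudley's (1974) approximation of convex bodies. We take from Arya et al. (2019) the idea of packing primal and dual regions of reciprocal volumes. In our setting no single convex body is available, and the two packings come from different families of functions. Our search trees resemble the ellipsoid hierarchies of Arya et al. (2017). The lower bounds adapt the clique reduction of Chan (2010) and the entropy method of Chan et al. (2016) and Lee et al. (2015).

Section 2 formulates the problem, and Section 3 describes the surrogates. Section 4 presents the algorithm, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the Supplemental Material.

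## 2. Problem Formulation

Fix $d\ge2$. We wish to maximize $f$ over $[0,1]^d$. A simulation run at $x$ returns $f(x)$ plus noise.

**Assumption 1.** For some $m\in\{1,2\}$, $f$ belongs to
$$\mathcal F_m=\Big\{f:\sum_{\nu\in\{0,\dots,m\}^d}\|\partial^\nu f\|_{L^2}^2\le1\Big\}.$$

**Assumption 2.** The noise terms are independent, centered, and sub-Gaussian with a known variance proxy $\sigma^2\ge0$.

Up to an equivalent norm, $\mathcal F_1$ is the unit ball of the reproducing kernel Hilbert space of a Brownian field. An output $\hat x$ is judged by the expected gap $\mathbb E[\max f-f(\hat x)]$. Arithmetic operations, comparisons, memory accesses, and simulation runs each take unit time.

We write $x=(u,v)$, where $u$ has $k=\lceil d/2\rceil$ coordinates and $v$ has $k'=\lfloor d/2\rfloor$. The norm $\|\cdot\|$ is the maximum norm. Positive constants $C,c$ depend only on $d$ and may change from line to line, and a subscript indicates further dependence. The notation $\widetilde O$ hides logarithmic factors.

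## 3. Sparse-Grid Surrogates

### 3.1. Definition

For $t\in\mathbb R$, let $\varphi_{l,i}(t)=\max\{0,1-|2^lt-i|\}$. Here $i\in\{0,1\}$ if $l=0$, and $i$ is odd with $0<i<2^l$ if $l\ge1$. The *knots* of this hat function are $(i-1)2^{-l}$, $i2^{-l}$, and $(i+1)2^{-l}$. A *tensor hat* is a product of $d$ hats, one in each variable. It has a level vector $l$, and $|l|=\sum_jl_j$.

**Definition 1.** Let $0<\eta<1/2$. A sum $g=\sum_rc_r\varphi_r$ of distinct tensor hats with level vectors $l_r$ is *$\eta$-admissible* if
$$|c_r|>\eta\ \text{ for all }r,\qquad \sum_rw_r\le1,\quad\text{where }w_r=2^{|l_r|}|c_r|.$$

From now on, $L$ denotes a quantity bounded by $C\log^C(1/\eta)$, which may change from line to line.

An admissible $g$ satisfies $|g|\le1$ and involves at most $L$ level vectors. Each level vector carries at most $\min\{2^{|l|+d},2^{-|l|}/\eta\}$ terms, of which at most $2^d$ are nonzero at a given point. Thus $g$ has at most $L\eta^{-1/2}$ terms and can be evaluated in time $L$.

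### 3.2. Paired Partitions

Let $\mu$ be Lebesgue measure on $[0,1]$ plus, for every $r$, an atom of mass $w_r$ at each knot of each factor of $\varphi_r$. Its total mass is at most $C$.

For $s\in[\eta,1]$, let $\mathcal I_s$ consist of the maximal closed dyadic intervals $I\subseteq[0,1]$ such that
$$|I|\,\mu(I^\circ)\le s,$$
where $I^\circ$ is the interior. Let $\mathcal U_s$ consist of the boxes $U=I_1\times\dots\times I_k$ with all $I_i\in\mathcal I_s$.

A term $\varphi_r$ is *active* on $U$ if, for some $i\le k$, its $i$th factor has a knot in $I_i^\circ$. The knots of the $v$-factors of the active terms cut $[0,1]$ into a family $\mathcal J_U$ of intervals, half-open except at $1$. Products of $k'$ such intervals are called *cells*, and $V(U,v)$ denotes the cell containing $v$. Smaller boxes have larger cells: $U'\subseteq U$ implies $V(U,v)\subseteq V(U',v)$.

**Lemma 1.** *Let $\eta\le s'\le s\le1$.*

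*(a) We have $\sum_{I\in\mathcal I_s}|I|^{-1}\le L/s$ and $|\mathcal I_s|\le Ls^{-1/2}$. Each $I\in\mathcal I_s$ has length at least $cs$ and contains at most $L(s/s')^{1/2}$ members of $\mathcal I_{s'}$.*

*(b) For $U\in\mathcal U_s$, we have $\sum_{J\in\mathcal J_U}|J|^{-1}\le Cs/\eta$.*

*(c) No interval of $\mathcal I_\eta$ has a knot in its interior.*

Let $\mathcal E$ be the set of endpoints of the intervals in $\mathcal I_\eta$. By (c), $g$ attains its maximum over $[0,1]^d$ on $\mathcal E^d$. Exhaustive search therefore costs $L\eta^{-d/2}$.

**Lemma 2.** *For every $v$ in the closure of a cell $V$ of $U$, the restriction of $g(\cdot,v)$ to $U$ is a linear combination of the multilinear monomials in $u$ and the functions $g(\cdot,v')$, where $v'$ ranges over the corners of $V$.*

## 4. Algorithm

### 4.1. Structure

*Stage 1.* Sample on a sparse grid, estimate the hierarchical coefficients, and discard the small ones.

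*Stage 2.* For every $v$, maximize the surrogate over $u$ by recursively splitting boxes. Store each subproblem that is solved, and reuse its solution for other values of $v$.

The stored solution is a bounded set of test points. These points locate an approximate optimum. They also certify when a new slice is close enough to a stored one for reuse.

### 4.2. Details

#### 4.2.1. Stage 1: Sampling and Thresholding

Each $f\in\mathcal F_m$ has a hierarchical expansion $f=\sum c_{l,i}\varphi_{l,i}$ in tensor hats (Bungartz and Griebel 2004). Its coefficients are obtained by applying, in each coordinate, the functional
$$F\mapsto F(i)\quad(l=0),\qquad F\mapsto F(i2^{-l})-\tfrac12F((i-1)2^{-l})-\tfrac12F((i+1)2^{-l})\quad(l\ge1).$$

Given a small threshold $\zeta$, let $n_0$ be the least integer with $2^{-(m-1/2)n_0}\le\zeta$. At each point of the sparse grid with levels $|l|\le n_0$, average $1+\lfloor C\sigma^2\zeta^{-2}\log(1/\zeta)\rfloor$ runs. Compute the estimated coefficients, and let $\hat f$ retain those larger than $2\zeta$ in absolute value. Set
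$$W=Cn_0^d\zeta^{m-2},\qquad g=\hat f/W,\qquad\eta=\zeta/W.\tag{1}$$
If $g$ is not $\eta$-admissible, return an arbitrary point.

#### 4.2.2. Stage 2: Search with Reuse

We describe this stage for a more general task.

**Problem P.** The input is an $\eta$-admissible $g$, a finite set $X\subseteq[0,1]^k$ with at most $2^k$ points in each box of $\mathcal U_\eta$, a function $\alpha:X\to[-1,1]$, and a finite set $Y\subseteq[0,1]^{k'}$. For every $v\in Y$, maximize $\alpha(u)+g(u,v)$ over $u\in X$.

For SO we take $X=\mathcal E^k$, $Y=\mathcal E^{k'}$, and $\alpha=0$, and return the best pair found.

The algorithm maintains upper bounds $\beta(v)\le2$ on these maxima. Hence the *slack*
$$a(u,v)=\beta(v)-\alpha(u)-g(u,v)\tag{2}$$
lies in $[0,4]$ on $X\times Y$.

Let $\mathcal W(U,V)$ be the space of functions on $X\cap U$ spanned by $\alpha$ and the functions listed in Lemma 2. Its dimension is at most $D=2^k+2^{k'}+1$. Given a positive function $G$, call $S\subseteq X\cap U$ *$\gamma$-norming for $G$* if
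$$\max_{X\cap U}|F|/G\le\gamma\max_S|F|/G\qquad\text{for all }F\in\mathcal W(U,V).\tag{3}$$
Taking $F=1$ shows that $\min_SG\le\gamma\min_{X\cap U}G$.

Fix an integer $T\ge1$ and put
$$K=\eta^{-1/T},\qquad\gamma_j=(6\cdot2^D)^{T-j},\qquad G_{v,n}=a(\cdot,v)+K^{-n}.$$
For $0\le j\le T$, the *level-$j$ boxes* are the members of $\mathcal U_{K^{-j}}$ that meet $X$. For each level, box, and cell that is encountered, we keep a rooted tree. Its non-root nodes are *records* $(v^\circ,S)$, and the children of the root have depth $0$.

**Procedure Query$(j,U,v,i)$.** Start at the root of the tree for $(j,U,V(U,v))$. For $n=0,\dots,i$, do the following.

1. Look among the children of the current node for a record $(v^\circ,S)$ such that
$$|G_{v,n}-G_{v^\circ,n}|\le G_{v^\circ,n}/(2\gamma_j)\quad\text{on }S.\tag{4}$$
2. If there is none, create a child $(v,S)$.
   - If $j=T$, let $S=X\cap U$.
   - Otherwise, let $S'$ be the union of the outputs of Query$(j+1,U',v,n)$ over the level-$(j+1)$ boxes $U'\subseteq U$. Divide the $D$ functions spanning $\mathcal W(U,V(U,v))$ by $G_{v,n}$, and apply Gaussian elimination with partial pivoting to their values on $S'$. Let $S$ be the set of pivot points.
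3. Move to the child that was found or created. If $n=i$ or $\min_Sa(\cdot,v)>6\gamma_jK^{-n}$, return $S$.

**Algorithm 1.** Set $\beta\equiv2$ and perform $\lceil6\gamma_0\log(1/\eta)\rceil+1$ rounds of the following steps.

1. Erase all trees.
2. For each $v\in Y$, call Query$(0,U,v,T)$ for every level-$0$ box $U$. Let $\hat u(v)$ minimize $a(\cdot,v)$ over the returned points.
3. After all these calls, lower each $\beta(v)$ by $\max\{0,\ a(\hat u(v),v)/(6\gamma_0)-\eta\}$.

Output the points $\hat u(v)$ from the last round.

## 5. Asymptotic Analysis

### 5.1. Counting Near-Optimal Slices

The running time depends on how many records are created. Lemma 2 alone does not give a good bound, because a space of bounded dimension can contain polynomially many slices that are not within a constant factor of one another. The next theorem shows that this cannot happen in many cells at once.

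**Theorem 1.** *Let $g$ be $\eta$-admissible, let $X$ and $Y$ be finite, and let $\alpha,\beta$ be any functions for which the slack (2) is nonnegative on $X\times Y$. Fix $s\in[\eta,1]$ and $\theta\ge\eta$. Call $(U,v)\in\mathcal U_s\times Y$ relevant if $a(u,v)\le\theta$ for some $u\in X\cap U$.*

*The relevant pairs can be divided into at most*
$$L\,s^{-k/2}(s/\eta)^{k'/2}\le L\eta^{-k/2}$$
*classes with the following property. Any two pairs in a class have the same box $U$ and the same cell, and their points $v,v'$ satisfy*
$$a(\cdot,v)+\theta\le C\,\big(a(\cdot,v')+\theta\big)\quad\text{on }X\cap U.$$

The bound equals, up to logarithms, the bound that Lemma 1 gives for the number of box–cell pairs.

To prove it, we attach two sets to each relevant pair. One consists of linear perturbations of a penalized problem in $u$, and the other of linear perturbations of a penalized problem in $v$. Their volumes are reciprocal, and each family has bounded overlap. The Cauchy–Schwarz inequality then gives the count.

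### 5.2. Running Time

**Theorem 2.** *For every $\delta>0$ there is $T=T(d,\delta)$ such that Algorithm 1 solves Problem P to additive error $C_\delta\eta$ for every $v\in Y$, in time*
$$C_\delta\,\eta^{-\delta}\big(\eta^{-k/2}+|Y|\big).$$

Combining this with Stage 1 gives the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta>0$ and $0<\varepsilon<1/2$. With suitable $\zeta$ and $T$, the two-stage algorithm has expected gap at most $\varepsilon$. It uses*
$$N=\widetilde O\big((1+\sigma^2\varepsilon^{-2})\,\varepsilon^{-2/(2m-1)}\big)$$
*simulation runs, and its running time is*
$$\widetilde O(N)+O\big(\varepsilon^{-\lceil d/2\rceil/m-\delta}\big).$$
*The implied constants depend only on $d$ and $\delta$. If $\sigma=0$, the algorithm is deterministic.*

With noise, these sample sizes correspond to the rates $N^{-1/4}$ and $N^{-3/8}$, against $N^{-1/6}$ and $N^{-3/10}$ in Ding et al. (2021). We claim no novelty for these statistical exponents, which general kernel-bandit bounds also give (Vakili et al. 2021).

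**Corollary 1.** *Let $d=2k\ge4$, let $f\in\mathcal F_2$ be observed without noise, and let $X=\{0,1/M,\dots,1\}^k$. For any $\alpha:X\to[-1,1]$ and $\delta>0$, all the values*
$$\max_{u\in X}\{\alpha(u)+f(u,v)\},\qquad v\in X,$$
*can be computed to within $M^{-2}$ in time $O(M^{k+\delta})$.*

Direct evaluation takes order $M^{2k}$ time, and writing the answer takes order $M^k$.

### 5.3. Lower Bounds

An *$\varepsilon$-accurate linear formulation of size $r$* consists of a polyhedron $P$ defined by $r$ inequalities and any number of equations, a map $\iota:[0,1]^d\to P$, and an affine objective $A_f$ for each $f\in\mathcal F_m$. These must satisfy
$$|A_f(\iota(x))-f(x)|\le\varepsilon\ \text{ for all }x,\qquad\sup_PA_f\le\max f+\varepsilon.$$
The objective may depend on $f$ in any way, but $P$ and $\iota$ may not.

**Theorem 4.** *Let $m\in\{1,2\}$.*

*(i) Suppose an algorithm attains expected gap $\varepsilon$ on $\mathcal F_m$, without noise, in time $O(\varepsilon^{-\lambda})$. Then in the same model of computation, a $d$-clique in an $n$-vertex graph can be detected with probability at least $2/3$ in time $O(n^2+n^{2m\lambda})$.*

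*(ii) For small $\varepsilon$, every $\varepsilon$-accurate linear formulation has size at least $c\,\varepsilon^{-d/(2m)}/\log^d(1/\varepsilon)$.*

The combinatorial clique hypothesis asserts that, for $d\ge3$, time $O(n^{d-\delta})$ is impossible without algebraic techniques such as fast matrix multiplication. Under this hypothesis, the exponent in Theorem 3 is optimal among combinatorial algorithms for every even $d\ge4$.

We do not claim optimality among all algorithms. Algebraic methods do speed up clique detection (Nešetřil and Poljak 1985), and hypotheses formerly used to exclude such methods have recently been refuted (e.g., Fischer 2026). Part (ii) needs no hypothesis, but it does not cover methods, including ours, whose structure adapts to $f$.

### 5.4. Summary of Exponents

Each entry is an exponent of $1/\varepsilon$, with logarithms and $\delta$ ignored.

| Smoothness | Samples, no noise | Samples, with noise | Exhaustive search | Stage 2 | Theorem 4 |
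|---|---|---|---|---|---|
| $m=1$ | $2$ | $4$ | $d$ | $\lceil d/2\rceil$ | $d/2$ |
| $m=2$ | $2/3$ | $8/3$ | $d/2$ | $\lceil d/2\rceil/2$ | $d/4$ |

With noise, the search exponent does not exceed the sampling exponent when $d\le8$ for $m=1$, or $d\le10$ for $m=2$.

## 6. Concluding Remarks

Mixed smoothness affects the two costs of SO differently. It removes the dimension from the sampling exponent and halves the exponent of exhaustive search. Removing the dimension from the running-time exponent as well would do the same for clique detection.

Our results concern exponents. The constants grow very rapidly with $d$ and $1/\delta$, and a practical implementation would need sharper reuse tests. The gap for odd $d$, the extension to $m\ge3$, and the possible gain from algebraic methods remain open.

---

# Supplemental Material

## EC.1. Paired Partitions

**Proof of Lemma 1.** Let $I_0$ be a dyadic interval that is a union of at least two members of $\mathcal I_{s'}$. Each such member $I$ has a parent $\hat I\subseteq I_0$, and maximality gives $|I|^{-1}<2\mu(\hat I^\circ)/s'$. Hence $|I|\ge cs'$, so at most $L$ different lengths occur. Distinct parents of equal length have disjoint interiors. Therefore
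$$\sum_{I\subseteq I_0}|I|^{-1}\le L\mu(I_0^\circ)/s'.$$
By the Cauchy–Schwarz inequality, the number of these members is at most $(L|I_0|\mu(I_0^\circ)/s')^{1/2}$. Taking $I_0=[0,1]$ or $I_0\in\mathcal I_s$ proves (a). The case in which $I_0$ is not subdivided is immediate.

Now suppose the $i$th factor of $\varphi_r$ has a knot in the interior of a dyadic interval $I$. The knot is a multiple of $2^{-l_{r,i}}$, so $2^{-l_{r,i}}<|I|$. Since $|c_r|>\eta$,
$$1\le2^{|l_r|-l_{r,i}}<|I|\,w_r/\eta.\tag{EC.1}$$
For $I\in\mathcal I_\eta$ the right side is at most $1$, which proves (c).

For $I\in\mathcal I_s$, the right sides of (EC.1) sum over such $r$ to at most $s/\eta$. Thus the sum of $2^{l_{r,j}}$ over the active terms $r$ and the $v$-coordinates $j$ is at most $Cs/\eta$. An interval $J$ whose endpoints are multiples of $2^{-l}$ and $2^{-l'}$ satisfies $|J|^{-1}\le2^l+2^{l'}$. Each knot is an endpoint of at most two intervals, and the endpoints $0$ and $1$ have level zero. This proves (b). ∎

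**Proof of Lemma 2.** Subtract from $g(u,v)$ its multilinear interpolant in $v$ at the corners of $V$. The active terms cancel, because they are multilinear in $v$ on the closure of $V$. The remaining terms are multilinear in $u$ on $U$. ∎

## EC.2. The Covering Theorem

Write
$$\mathsf B_F(y,y')=F(y')-F(y)-\nabla F(y)\cdot(y'-y),$$
where all partial derivatives are taken from the right.

Let $e_\tau=\mathsf B_{(\cdot-\tau)_+}$. Then $e_\tau(t,t')=|t'-\tau|$ if $t<\tau\le t'$ or $t'<\tau\le t$, and it is zero otherwise. A finite measure $\psi''$ of compact support defines a convex function $\psi(t)=\int(t-\tau)_+\,d\psi''(\tau)$. It satisfies $0\le\psi'\le\psi''(\mathbb R)$ and $\mathsf B_\psi=\int e_\tau\,d\psi''(\tau)$.

### EC.2.1. Convex Majorants

Fix $s$, and define
$$\psi''=\mu/s+\sum_{I\in\mathcal I_s}|I|^{-2}1_I\,dt,\qquad\Psi(u)=\sum_{i\le k}\psi(u_i).$$
By Lemma 1(a), $\psi''(\mathbb R)\le L/s$.

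For $U=\prod I_i\in\mathcal U_s$ with center $u_0$, put $p_U(u)=1+\mathsf B_\Psi(u_0,u)$. Integrating $e_\tau$ gives, for $u\in[0,1]^k$,
$$p_U\le C\text{ on }U,\qquad|u_i-u_{0,i}|\le C|I_i|\,p_U(u),\qquad\|u-u_0\|^2\le2s\,p_U(u).\tag{EC.2}$$
The first bound uses $|I|\psi''(I^\circ)\le2$. The second uses the density $|I_i|^{-2}$ on $I_i$, and the third uses the Lebesgue part of $\mu$. In the same way,
$$\mathsf B_\psi(t,t')\ge\tfrac12\,\#\{I\in\mathcal I_s\text{ lying between }t\text{ and }t'\}.\tag{EC.3}$$

Let $h=-g$. For this box $U$, define $b$ and $R$ by
$$b(v)=\nabla_uh(u_0,v),\qquad h(u,v)=h(u_0,v)+(u-u_0)\cdot b(v)+R(u,v).\tag{EC.4}$$

**Lemma EC.1.** *For each $U\in\mathcal U_s$ there is a convex function $\phi$, with $0\le\phi'\le Ls/\eta$, such that*
$$\mathsf B_\phi(t,t')\ge\tfrac12\,\#\{J\in\mathcal J_U\text{ lying between }t\text{ and }t'\}.\tag{EC.5}$$
*Moreover, $\Phi(v)=\sum_j\phi(v_j)$ satisfies, for all $u\in[0,1]^k$ and $v,v'\in[-1,2]^{k'}$,*
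$$|\mathsf B_{R(u,\cdot)}(v,v')|\le\eta\,p_U(u)\,\mathsf B_\Phi(v,v'),\qquad\|\nabla_vR(u,v)\|\le Ls\,p_U(u),$$
$$\|\mathsf B_b(v,v')\|\le(\eta/s)\,\mathsf B_\Phi(v,v'),\qquad\|\nabla b_i(v)\|\le C.$$

**Proof.** Write $h=\sum_r\pm w_rP_r(u)Q_r(v)$, where $P_r$ and $Q_r$ are products of the scaled hats $2^{-l}\varphi_{l,i}$. Each scaled hat is bounded by $1$, is $1$-Lipschitz, and has slope jumps of size at most $2$. Expanding the product gives
$$|\mathsf B_{P_r}(u_0,u)|\le C\Big(\|u-u_0\|^2+\sum_{(i,\tau)}e_\tau(u_{0,i},u_i)\Big),\tag{EC.6}$$
where the sum runs over the factors $i$ of $P_r$ and their knots $\tau$. The analogous bound holds for $Q_r$.

Let $T_i(\tau)$ be $(u_{0,i},\tau]$ if $\tau>u_{0,i}$, and $[\tau,u_{0,i}]$ otherwise. Put
$$\kappa_i(\tau)=\frac1{1+\psi''(T_i(\tau))}.$$
At the argument $(u_{0,i},u_i)$ we have $e_\tau\le1$, and $e_{\tau'}\ge e_\tau$ for $\tau'\in T_i(\tau)$. Hence $e_\tau\le\kappa_i(\tau)p_U(u)$. With (EC.2) and (EC.6), this gives
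$$|\mathsf B_{P_r}(u_0,u)|\le C\bar\kappa_r\,p_U(u),\qquad\bar\kappa_r=s+\sum_{(i,\tau)}\kappa_i(\tau).$$
Integrating separately on the two sides of $u_{0,i}$ gives $\int\kappa_i\,d\psi''\le2\log(1+\psi''(\mathbb R))$. Since $\mu\le s\psi''$, it follows that
$$\sum_rw_r\bar\kappa_r\le Ls.$$

For a large constant $C'$, define
$$\phi''=\frac{C'}\eta\sum_rw_r\bar\kappa_r\Big(1_{[-1,2]}\,dt+\sum_{\tau\text{ knot of }Q_r}\delta_\tau\Big)+\sum_{J\in\mathcal J_U}|J|^{-2}1_J\,dt.$$
Its mass is at most $Ls/\eta$ by Lemma 1(b), and its last term gives (EC.5). The bound (EC.6) for $Q_r$ yields
$$\sum_rw_r\bar\kappa_r|\mathsf B_{Q_r}|\le(C/C')\,\eta\,\mathsf B_\Phi.$$
Finally,
$$R=\sum_r\pm w_r\mathsf B_{P_r}(u_0,u)\,Q_r(v),\qquad b=\sum_r\pm w_r\nabla P_r(u_0)\,Q_r(v).$$
The four estimates follow, using $\bar\kappa_r\ge s$ for $\mathsf B_b$. ∎

### EC.2.2. Proof of Theorem 1

For a relevant pair $z=(U,v)$, choose $u_1\in X\cap U$ with $a(u_1,v)\le\theta$. Define, on all of $X$,
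$$G_z=a(\cdot,v)+\theta p_U.$$
Then $G_z\ge\theta$ and $G_z(u_1)\le C\theta$.

Call two relevant pairs *similar* if they have the same box and cell, and their functions $G_z$ are within a factor $C_0$ of each other. The constant $C_0$ is chosen larger than the comparison constants in Steps 2 and 3, which do not depend on it.

Let $Z$ be a maximal family of pairwise dissimilar relevant pairs. Assign every relevant pair to a similar member of $Z$. By the first bound in (EC.2), the resulting classes have the required property. It remains to bound $|Z|$.

**Step 1: A basis for each pair.** Fix $z=(U,v)$, and define the following vectors in $\mathbb R^k\times\mathbb R^{k'}$:
$$\chi(u)=\big(u-u_0,\nabla_vR(u,v)\big),\qquad\pi(v')=\big(b(v'),v'\big),\qquad\Pi=\pi(v')-\pi(v).$$
By (EC.4), Lemma EC.1, and $\eta\le\theta$,
$$h(u,v')-h(u,v)=h(u_0,v')-h(u_0,v)+\chi(u)\cdot\Pi+E(u),\qquad|E(u)|\le\theta p_U(u)\mathsf B_\Phi(v,v').\tag{EC.7}$$

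For $j\le k'$, let $\rho_j$ be the largest number in $(0,1]$ such that $\mathsf B_\phi(v_j,v_j\pm\rho_j)\le1/(4d)$ for both signs. The bound on $\phi'$ gives $1/\rho_j\le Ls/\eta$.

If $\rho_j<1$, choose a sign $\varsigma_j$ such that equality holds at $v_j-\varsigma_j\rho_j$. Otherwise put $\varsigma_j=1$. By convexity,
$$\varsigma_j(v_j'-v_j)/\rho_j\ge-1-4d\,\mathsf B_\Phi(v,v')\qquad\text{for }v'\in[0,1]^{k'}.\tag{EC.8}$$

Let $\mathcal L\subset\mathbb R^d$ consist of three types of vectors, where $\mathbf e_i$ denotes a coordinate vector:

1. $(\chi(u)-\chi(u_1))/G_z(u)$, for $u\in X$;
2. $(s/\theta)\,(\mathbf e_i,-\nabla b_i(v))$, for $i\le k$;
3. $(0,\varsigma_j\mathbf e_j/\rho_j)$, for $j\le k'$.

The last two types span $\mathbb R^d$. Choose $\ell_1,\dots,\ell_d\in\mathcal L$ to maximize $\Delta_z=|\det(\ell_1,\dots,\ell_d)|$. By Cramer's rule, every member of $\mathcal L$ is a combination of these vectors with coefficients in $[-1,1]$.

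**Step 2: The first packing.** Consider the vectors $y=(y',y'')\in\mathbb R^k\times\mathbb R^{k'}$ with $|\ell_n\cdot y|\le1/(2d)$ for all $n$. They form a set of volume $c/\Delta_z$, and they satisfy $|\ell\cdot y|\le1/2$ for all $\ell\in\mathcal L$. Let $\Omega_z$ be the image of this set under the map $y\mapsto(\xi,v')$, where
$$v'=v+y'',\qquad\xi=\theta\nabla\Psi(u_0)+b(v')-b(v)-y'.$$
This map preserves volume, by Fubini's theorem.

The vectors of type 3 force $v'\in[-1,2]^{k'}$ and $\mathsf B_\Phi(v,v')\le1/4$. Those of type 2 force $|y_i'-\nabla b_i(v)\cdot y''|\le\theta/s$. Together with the bounds on $\mathsf B_b$ and $\nabla\Psi$, this gives $\|\xi\|\le L\theta/s$. All the sets $\Omega_z$ therefore lie in one box of volume $L(\theta/s)^k$.

A point $(\xi,v')$ determines the function
$$F(u)=h(u,v')-\alpha(u)+\theta\Psi(u)-\xi\cdot u,\qquad u\in X.$$
If $(\xi,v')\in\Omega_z$, then (EC.7) shows that, up to an additive constant, $F$ equals
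$$G_z(u)+(\chi(u)-\chi(u_1))\cdot y+E(u).$$
This expression lies between $G_z/4$ and $2G_z$, so its minimum lies in $[0,C\theta]$. Consequently,
$$cG_z\le F-\min_XF+\theta\le CG_z.$$

Suppose the same point also lies in $\Omega_{\tilde z}$, where $\tilde z=(\tilde U,\tilde v)$ has chosen point $\tilde u_1$. Then $G_z$ and $G_{\tilde z}$ are within a constant factor of each other. In particular $p_U(\tilde u_1)\le C$, so (EC.3) leaves at most $C$ choices for $\tilde U$. For the function $\Phi$ belonging to $\tilde U$ we have $\mathsf B_\Phi(\tilde v,v')\le1/4$, so (EC.5) leaves at most $C$ choices for the cell of $\tilde v$.

Members of $Z$ are dissimilar, so each point lies in at most $C$ of the sets $\Omega_z$ with $z\in Z$. Hence
$$\sum_{z\in Z}\Delta_z^{-1}\le L(\theta/s)^k.\tag{EC.9}$$

**Step 3: The second packing.** For a constant $\Lambda$ to be chosen, let
$$\Omega_z^*=\Big\{\chi(u_1)-\Lambda\theta\,(0,\nabla\Phi(v))+\theta\sum_{n=1}^d\omega_n\ell_n:\ \tfrac1{8d}\le\omega_n\le\tfrac1{4d}\Big\}.$$
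Its volume is $c\theta^d\Delta_z$.

Each of the vectors $\chi(u_1)$, $\theta(0,\nabla\Phi(v))$, and $\theta\ell$ with $\ell\in\mathcal L$ lies in the box
$$\{q:\ |q_i|\le C|I_i|\text{ for }i\le k,\quad|q_i|\le Ls\theta/\eta\text{ for }i>k\}.$$
For $\chi(u_1)$ and type 1, this follows from (EC.2), Lemma EC.1, and $G_z\ge\theta p_U$. For type 2, it follows from $|I_i|\ge cs$ and $\|\nabla b_i\|\le C$. For the remaining vectors, it follows from the bounds on $1/\rho_j$ and $\phi'$. Thus, for a given $U$, all the sets $\Omega_z^*$ lie in one box of volume $L\operatorname{vol}(U)(s\theta/\eta)^{k'}$.

A point $q\in\mathbb R^d$ and the box $U$ determine the function
$$H_q(v')=\beta(v')+h(u_0,v')+q\cdot\pi(v')+\Lambda\theta\Phi(v'),\qquad v'\in Y.$$
Fix $q\in\Omega_z^*$ and $v'\in Y$. Write $\mathsf B=\mathsf B_\Phi(v,v')$ and $t_n=\ell_n\cdot\Pi$ for $1\le n\le d$. Define $t_0$ by
$$\theta t_0=\beta(v')-\beta(v)+h(u_0,v')-h(u_0,v)+\chi(u_1)\cdot\Pi.$$
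Then
$$\frac{H_q(v')-H_q(v)}\theta=t_0+\sum_{n=1}^d\omega_nt_n+\Lambda\mathsf B,\tag{EC.10}$$
and (EC.7) becomes
$$a(u,v')=a(u,v)+\theta t_0+(\chi(u)-\chi(u_1))\cdot\Pi+E(u).\tag{EC.11}$$

We now use $a(u,v')\ge0$. Taking $u=u_1$ in (EC.11) gives $t_0\ge-1-C\mathsf B$. Dividing (EC.11) by $G_z(u)$ gives $\ell\cdot\Pi\ge-1-|t_0|-\mathsf B$ for every $\ell$ of type 1. For type 2, $|\ell\cdot\Pi|=(s/\theta)|\mathsf B_{b_i}(v,v')|\le\mathsf B$. Type 3 is covered by (EC.8). Therefore
$$t_0\ge|t_0|-C(1+\mathsf B),\qquad t_n\ge|t_n|-2|t_0|-C(1+\mathsf B)\quad(1\le n\le d).$$
Since $\sum_n\omega_n\le1/4$, a sufficiently large constant $\Lambda$ in (EC.10) gives
$$\frac{H_q(v')-H_q(v)}\theta\ge c\Big(\sum_{n=0}^d|t_n|+\mathsf B\Big)-C.\tag{EC.12}$$

Suppose $q$ also lies in $\Omega_{z'}^*$, where $z'=(U,v')$ has the same box. Applying (EC.12) to $z'$ gives $H_q(v)-H_q(v')\ge-C\theta$. Hence $\sum_{n=0}^d|t_n|+\mathsf B\le C$, and so $|\ell\cdot\Pi|\le C$ for all $\ell\in\mathcal L$.

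Equation (EC.11) now gives $G_{z'}\le CG_z$, and the reverse bound follows by symmetry. By (EC.5), the bound $\mathsf B\le C$ leaves at most $C$ choices for the cell of $v'$. For each $U$, the sets $\Omega_z^*$ with $z\in Z$ therefore overlap at most $C$ times. Summing over $U$ yields
$$\sum_{z\in Z}\theta^d\Delta_z\le L(s\theta/\eta)^{k'}.\tag{EC.13}$$

**Step 4: The count.** By the Cauchy–Schwarz inequality, (EC.9), and (EC.13),
$$|Z|^2\le\Big(\sum_{z\in Z}\Delta_z^{-1}\Big)\Big(\sum_{z\in Z}\Delta_z\Big)\le L\,s^{-k}(s/\eta)^{k'}.$$
The right side is at most $L\eta^{-k}$, because $k'\le k$ and $s\ge\eta$. ∎

## EC.3. Analysis of Algorithm 1

We first recall a standard property of partial pivoting, also used in empirical interpolation (Barrault et al. 2004). Applied to $D$ functions on a finite set $S'$, it takes $O(|S'|)$ time. It produces at most $D$ points $u_n$ and a basis $F_n$ of the span such that
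$$F_n(u_n)=1=\max_{S'}|F_n|,\qquad F_n(u_{n'})=0\quad(n'<n).$$
Let $S$ be the set of these points. For $F=\sum_n\lambda_nF_n$, induction gives $|\lambda_n|\le2^{n-1}\max_S|F|$. Hence
$$\max_{S'}|F|\le2^D\max_S|F|.\tag{EC.14}$$

**Lemma EC.2.** *At level $j$, the set $S$ in each depth-$n$ record $(v^\circ,S)$ is $\gamma_j$-norming for $G_{v^\circ,n}$. Every $v$ that visits this record satisfies*
$$\tfrac12G_{v^\circ,n}\le G_{v,n}\le\tfrac32G_{v^\circ,n}\quad\text{on }X\cap U.\tag{EC.15}$$
*The output of Query$(j,U,v,i)$ is $6\gamma_j$-norming for $G_{v,i}$.*

**Proof.** We use downward induction on $j$. The first assertion is immediate for $j=T$.

For $j<T$, Lemma 2 shows that $\mathcal W(U,V(U,v))$ restricts into $\mathcal W(U',V(U',v))$ whenever $U'\subseteq U$. The union $S'$ is therefore $6\gamma_{j+1}$-norming. By (EC.14), $S$ is $\gamma_j$-norming.

The function $G_{v,n}-G_{v^\circ,n}$ belongs to $\mathcal W(U,V(U,v))$. Thus (3) and (4) imply (EC.15), and so $S$ is $3\gamma_j$-norming for $G_{v,n}$. This proves the last assertion if the procedure returns at $n=i$.

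If it returns earlier, then (3) with $F=1$ gives $G_{v,n}>2K^{-n}$ on $X\cap U$. Hence $G_{v,n}/2\le G_{v,i}\le G_{v,n}$, and $S$ is $6\gamma_j$-norming for $G_{v,i}$. ∎

**Lemma EC.3.** *In each round, every node has at most $C_TK^{2D}$ children, and at most $C_TLK^{2D}\eta^{-k/2}$ records are created.*

**Proof.** Consider sibling records of depth $n$ whose functions $G_{v^\circ,n}$ are within a factor $\Gamma$ of one positive function $G$. In the norm $\max_{X\cap U}|\cdot|/G$, these functions have norm at most $\Gamma$. Their mutual distances are at least $1/(2\gamma_0\Gamma)$, because the later of any two failed test (4) against the earlier. They lie in a space of dimension at most $D$, so a volume comparison bounds their number by
$$(1+4\gamma_0\Gamma^2)^D.\tag{EC.16}$$
By (EC.15), we may take $\Gamma=2K$ for all the children of a record. For the children of a root we may take $G=1$ and $\Gamma=5$. This proves the first assertion.

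Fix a level $j$ and a depth $n$. If $v$ creates a record of depth $n$ at $U$, then $(U,v)$ is relevant for
$$\theta=6\gamma_0K^{1-n}.$$
For $n\ge1$ this holds because the procedure did not return at depth $n-1$. For $n=0$ it holds because $a\le4$.

Apply Theorem 1 with this $\theta$ and $s=K^{-j}$, and consider one class. All its members use the same tree. For $n'<n$ we have $K^{-n'}\ge\theta/(6\gamma_0)$, so their functions $G_{v,n'}$ are within a factor $C_T$ of each other. By (EC.15) and (EC.16), at each such depth they visit at most $C_T$ children of any node.

Since $n\le T$, the members of the class reach at most $C_T$ nodes of depth $n-1$, counting the root as depth $-1$. They therefore create at most $C_TK^{2D}$ records of depth $n$. Summing over the $L\eta^{-k/2}$ classes, and over $j$ and $n$, proves the second assertion. ∎

**Proof of Theorem 2.** We first check accuracy. Let $e(v)=\min_Xa(\cdot,v)$. Lemma EC.2 and (3) with $F=1$ give
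$$e(v)\le a(\hat u(v),v)\le6\gamma_0\big(e(v)+\eta\big).$$
After the update of $\beta$, the new value $e^+(v)$ therefore satisfies
$$0\le e^+(v)\le\Big(1-\frac1{6\gamma_0}\Big)e(v)+\eta.$$
In particular, the slack stays nonnegative. In the last round $e(v)\le C_T\eta$, so $a(\hat u(v),v)\le C_T\eta$. Since $\beta(v)$ is an upper bound on the maximum, $\hat u(v)$ is $C_T\eta$-optimal.

We now count operations. The partitions are computed from the sorted atoms of $\mu$ and their cumulative masses. For each level, coordinate $i\le k$, and interval $I$, we sort the $v$-knots of the terms whose $i$th factor has a knot in $I^\circ$. Each term enters at most $C$ lists per level. These steps take time $C_TL\eta^{-1/2}$, and sorting $X$ into boxes takes time $C_TL\eta^{-k/2}$. Afterward, $V(U,v)$ and its tree can be located in time $L$ by binary search.

Apart from the creation of records, a call takes time $C_TLK^{2D}$. By Lemma 1(a), creating a record requires at most $LK^{k/2}$ calls and a comparable amount of further work. There are at most $L|Y|$ initial calls per round. By Lemma EC.3, the total time over all rounds is at most
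$$C_TLK^{4D+k}\big(\eta^{-k/2}+|Y|\big).$$
Choosing $T>2(4D+k)/\delta$ completes the proof. ∎

## EC.4. From Samples to Surrogates

**Proof of Theorem 3.** In one dimension and for $l\ge1$, the coefficient of a function $F$ is $2^{-l-1}\int F'\varphi_{l,i}'$. If $F\in H^2$, it also equals $-2^{-l-1}\int F''\varphi_{l,i}$.

The hats of one such level have supports with disjoint interiors. The map from $H^m[0,1]$ to the coefficients of level $l$, with the $\ell_2$ norm, therefore has norm at most $C2^{-(m-1/2)l}$. The same bound holds for $l=0$, because point evaluation is bounded on $H^m$. Operator norms multiply under Hilbert tensor products, so for $f\in\mathcal F_m$,
$$\sum_ic_{l,i}^2\le C\,2^{-(2m-1)|l|}.\tag{EC.17}$$
It follows that $\|f\|_\infty\le C$, and that the levels $|l|>n_0$ contribute at most $C\zeta n_0^{d-1}$ in the uniform norm.

The sparse grid has $O(2^{n_0}n_0^{d-1})$ points. Each coefficient is a combination of function values whose absolute weights sum to at most $2^d$. By the sub-Gaussian tail bound and a union bound, all estimated coefficients are within $\zeta$ of their true values with probability at least $1-\zeta$.

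On this event, a discarded coefficient satisfies $|c_{l,i}|\le3\zeta$. A retained one satisfies $|c_{l,i}|>\zeta$ and $|\hat c_{l,i}|\le2|c_{l,i}|$. Hence
$$\|\hat f-f\|_\infty\le C\zeta n_0^d.\tag{EC.18}$$

For each level vector, (EC.17) bounds the retained weight $2^{|l|}\sum_i|\hat c_{l,i}|$. If $m=2$, the Cauchy–Schwarz inequality gives the bound $C$. If $m=1$, the inequality $|c_{l,i}|\le c_{l,i}^2/\zeta$ gives the bound $C/\zeta$. The total weight is thus at most $W$, and $g$ is $\eta$-admissible.

By (1), $\eta^{-1/2}=\widetilde O(\zeta^{-1/m})$ in both cases. Lemma 1 and Theorem 2 yield a point that maximizes $\hat f$ to within $C_\delta W\eta=C_\delta\zeta$. Applying Theorem 2 with $\delta/4$ in place of $\delta$, the time needed is $\widetilde O(\zeta^{-k/m-\delta/2})$. This time bound holds whenever the admissibility check passes.

The expected gap is at most $C_\delta\zeta n_0^d$, including the contribution $C\zeta$ of the exceptional event. Taking $\zeta=c_\delta\,\varepsilon/\log^d(1/\varepsilon)$ proves the theorem. ∎

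**Proof of Corollary 1.** We may assume $M\ge2$. Run Stage 1 with $\zeta=c_\delta M^{-2}/\log^dM$, which takes time $\widetilde O(M^{4/3})$. Then $\eta\le M^{-2}$. Each $I\in\mathcal I_\eta$ satisfies $|I|^2\le|I|\mu(I^\circ)\le\eta$, so it contains at most two multiples of $1/M$. Apply Theorem 2 to $g$ and $\alpha/W$ with $Y=X$, multiply the results by $W$, and use (EC.18). ∎

## EC.5. Proof of Theorem 4

Let $\vartheta(t)=(4t(1-t))^3$ on $[0,1]$, and let $\vartheta=0$ elsewhere. This function is twice continuously differentiable and has maximum $\vartheta(1/2)=1$. Divide $[0,1]^d$ into $n^d$ equal cubes, indexed by $p\in\{0,\dots,n-1\}^d$.

**Part (i).** Given a graph on $\{0,\dots,n-1\}$, define
$$f(x)=c_0n^{-2m}\sum_{i<j}\ \sum_{(t,t')\text{ adjacent}}\vartheta(nx_i-t)\,\vartheta(nx_j-t').$$
Each inner sum depends on two variables and consists of bumps with disjoint interiors. Thus $f\in\mathcal F_m$ for a small constant $c_0$. The function can be evaluated in constant time from the adjacency matrix.

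At the center of a cube whose index is a clique, $f=c_0n^{-2m}\binom d2$. On every cube whose index is not a clique, $f$ is smaller than this value by at least $c_0n^{-2m}$.

Take $\varepsilon=c_0n^{-2m}/3$. If a clique exists, Markov's inequality shows that the output identifies one with probability at least $2/3$. The candidate can be checked directly.

**Part (ii).** Let $Q(y)=(\sum_jy_j-1)^2$. For $z\in\{0,1\}^{d\times n}$, define
$$f_z(x)=-c_0n^{-2m}\,Q\Big(\sum_tz_{1,t}\vartheta(nx_1-t),\ \dots,\ \sum_tz_{d,t}\vartheta(nx_d-t)\Big).$$
As before, $f_z\in\mathcal F_m$ for small $c_0$. Also $f_z\le0$. Let $n$ be the largest integer with $4d\varepsilon\le c_0n^{-2m}$.

By Farkas' lemma, $\varepsilon-A_{f_z}$ is, on $P$, a nonnegative combination of the $r$ constraint slacks and the constant $1$. Evaluate this identity at the images of the cube centers and divide by $c_0n^{-2m}$. We obtain nonnegative functions $a_t$ and $b_t$ such that
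$$S(z,p)=\sum_{t=0}^ra_t(z)b_t(p),\qquad Q(z_p)\le S(z,p)\le Q(z_p)+\frac1{2d}\le d^2,$$
where $z_p=(z_{1,p_1},\dots,z_{d,p_d})$.

Let $z$ be uniformly distributed, and define
$$\Lambda_p(F)=\sum_{j=1}^d\mathbb E[F\mid z_p=\mathbf e_j]-\mathbb E[F\mid z_p=0].$$
Since $Q(\mathbf e_j)=0$ and $Q(0)=1$,
$$\Lambda_p(S(\cdot,p))\le-\tfrac12\qquad\text{for all }p.\tag{EC.19}$$

Discard the zero terms and normalize so that $\mathbb Ea_t=1$. Then
$$\sum_tb_t(p)\le d^2,\qquad b_t(p)\le d^2/\max a_t,\qquad\Lambda_p(a_t)\ge-2^d.$$
Put $\kappa=2^{-d}/(8d^2)$. The terms with $\max a_t>(r+1)/\kappa$ contribute at least $-1/8$ to the left side of (EC.19).

Regard each remaining $a_t$ as a probability density for $z$. Its entropy, in bits, falls short of the maximum by at most $\log_2((r+1)/\kappa)$.

Build a set $\mathcal A_t$ of positions, starting from the empty set. Suppose some position $(j,p_j)\notin\mathcal A_t$ has conditional entropy below $1-\kappa^2$ given the other bits of $z_p$. Then add all $d$ positions of $p$ to $\mathcal A_t$, and repeat. By the chain rule, each step increases the entropy deficit of the bits in $\mathcal A_t$ by at least $\kappa^2$. Thus $|\mathcal A_t|\le C\log(r+2)$.

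Suppose that $(r+1)(C\log(r+2))^d<n^d$. Then there is a $p$ that has, for every remaining $t$, some position $(j,p_j)$ outside $\mathcal A_t$. By Pinsker's inequality, the probabilities of $z_p=\mathbf e_j$ and $z_p=0$ under $a_t$ differ by at most $2\kappa$. Hence $\Lambda_p(a_t)\ge-2^{d+1}\kappa$.

The remaining terms therefore contribute at least $-1/4$. The total is at least $-3/8$, which contradicts (EC.19). We conclude that $r\ge cn^d/\log^dn$. Since $n\ge c\,\varepsilon^{-1/(2m)}$, the result follows. ∎
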